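# Early Stopping Is Not an ℓ₂ Penalty for Group DRO: On the Overfitting of Exponentiated-Gradient Group Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (DRO) needs regularization to generalize, and the two standard choices are an ℓ₂ penalty and early stopping. For average-loss minimization with convex losses, the two have the same worst-case guarantees. We show that for group DRO they do not. With $m$ groups of at least $n$ examples, an ℓ₂ penalty on the model alone gives excess worst-group risk $O(\sqrt{\log m/n})$ in any dimension. In contrast, the standard online algorithm, run on a fixed training set with small steps, can have a generalization gap of order $t/\sqrt n$ at training time $t$. Its worst-case excess risk under the best stopping time is then of order $n^{-1/4}$. Both rates are tight up to logarithms. The cause is the exponentiated-gradient update of the group weights, which can enter a parametric resonance that amplifies a tiny trace of the training set to constant size.

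## 1 Introduction

Models with low average loss can still perform badly on small groups. Sagawa et al. (2020) address this by minimizing the largest training loss over a set of groups. They find that this helps overparameterized models only under strong regularization, supplied by either an ℓ₂ penalty or early stopping. They train with an online algorithm that alternates gradient steps on the model with exponentiated-gradient steps on the group weights.

It is natural to treat the two regularizers as interchangeable. For empirical risk minimization (ERM) with convex Lipschitz losses, a penalty of strength $1/t$ and small-step gradient descent stopped at time $t$ both have expected generalization gap $O(t/n)$ (Bousquet & Elisseeff, 2002; Hardt et al., 2016; Bassily et al., 2020). In group DRO, however, the weights are also fitted to the training set, and examples from small groups are reused heavily. If the four Waterbirds groups of Sagawa et al. are sampled uniformly, each example in the smallest group is drawn about 21 times in a single epoch.

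We ask whether stopping the online algorithm at time $t$ regularizes it as well as a penalty of strength $1/t$. It does not, even for the convex losses covered by the algorithm's convergence guarantee:

| Method | Largest group gap at time $t$ | Excess worst-group risk at the best $t$ |
|---|---|---|
| ℓ₂ penalty, $\lambda=1/(2t)$ | $O\big(t/n+\sqrt{\log m/n}\big)$ | $O\big(\sqrt{\log m/n}\big)$ |
| Online algorithm, small steps | $\tilde\Theta(t/\sqrt n)$ | $\tilde\Theta(n^{-1/4})$ |

The first row needs no regularization of the weights (Section 3.1). Our main result is the lower bound in the second row (Section 3.2). The matching upper bound on the gap holds for every way of reweighting the training examples (Section 3.3). In the worst case, therefore, the exponentiated-gradient update overfits as quickly as weights chosen for the purpose of overfitting.

## 2 Setup

Let $\Theta\subset\mathbb R^d$ be compact, convex, and within Euclidean distance $1$ of an initial model $\theta_0\in\Theta$. The loss $\ell(\cdot;z)$ is convex, takes values in $[0,1]$, and has subgradients $\nabla\ell$ of norm at most $1$. There are $m\ge2$ groups, and we observe $n_g$ independent examples from each $P_g$. Let $n=\min_g n_g$ and $N=\sum_g n_g$.

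Write $R_g$ and $\hat R_g$ for the test and training losses of group $g$, and let $R=\max_gR_g$ and $\hat R=\max_g\hat R_g$. We study the generalization gaps and the excess worst-group risk,
$$\delta_g(\theta)=R_g(\theta)-\hat R_g(\theta),\qquad \mathcal E(\theta)=R(\theta)-\min_\Theta R .$$
Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $\tilde\Theta$ hides powers of $\log N$.

**ℓ₂ penalties.** The penalized model $\hat\theta_\lambda$ minimizes $\hat R(\theta)+\lambda|\theta-\theta_0|^2$ over $\Theta$.

**Early stopping.** The *online algorithm* is Algorithm 1 of Sagawa et al. (2020), applied to the training set. It starts from $\theta_0$ and uniform weights $q$. At step $i$ it does the following.

1. Draw a group $g$ uniformly, and then a training example $z$ of that group uniformly.
2. Multiply $q_g$ by $\exp(\eta_q\ell(\theta_i;z))$ and renormalize $q$.
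3. Set $\theta_{i+1}=\Pi_\Theta(\theta_i-\eta q_g\nabla\ell(\theta_i;z))$.

The projection $\Pi_\Theta$ plays no role in our lower bound. We take $\eta_q=\eta$ unless stated otherwise. After $T$ steps, the *training time* is $t=\eta T/m$, and the output is either $\theta_T$ or $\bar\theta_T=\frac1T\sum_{i<T}\theta_i$.

## 3 Comparison between ℓ₂ penalties and early stopping

### 3.1 An ℓ₂ penalty on the model alone is enough

The usual argument for ERM shows that replacing one example moves the model by $O(1/(\lambda n))$. This is false for group DRO. Take two groups with losses $z+\theta\sqrt{\lambda/n}$ and $z-\theta\sqrt{\lambda/n}$ and equal sample means. Changing one $z$ by $1/2$ moves $\hat\theta_\lambda$ by $1/(4\sqrt{\lambda n})$.

We show that such instability costs little on average. The result covers group adjustments and repeated penalized steps. Fix constants $c_g$, a time $t>0$ and an integer $J\ge1$, and define
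$$\theta_j=\arg\min_{\theta\in\Theta}\Big\{\max_g\big(\hat R_g(\theta)+c_g\big)+\frac{J}{2t}|\theta-\theta_{j-1}|^2\Big\},\qquad j=1,\dots,J.\tag{1}$$
Taking $J=1$ and $c_g=0$ gives $\hat\theta_\lambda$ with $\lambda=1/(2t)$.

**Proposition 1.** *For every nonempty set $G$ of groups, with $n_G=\min_{g\in G}n_g$, the model (1) satisfies*
$$\mathbb E\max_{g\in G}|\delta_g(\theta_J)|\le\frac{160\,t}{n_G}+6\sqrt{\frac{\log(2|G|)}{2n_G}} .$$
*If $c_g=0$ and $t=\sqrt n$, then $\mathbb E\,\mathcal E(\theta_J)\le C\sqrt{\log m/n}$.*

The proof (Appendix A.1) bounds the gaps by the model's average instability, and then bounds that instability by the gaps.

**Discussion.** For a single group, the bound is $O(t/n_g+1/\sqrt{n_g})$, whatever the other groups look like. For large $J$, (1) is a small-step descent method on $\hat R$ whose weights are recomputed exactly at every step. Early stopping does regularize that method as well as a penalty.

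### 3.2 The online algorithm overfits despite early stopping

The weights of the online algorithm depend on cumulative losses, so they lag behind the model. This changes the answer.

**Proposition 2.** *Let $n\ge C$, and let $k$ be an integer with $\log^5n\le k\le n$. There is a problem with $m=48k+2$ groups of $n$ examples each, in dimension $25k+2$, and a time $t_0\asymp\sqrt k\log n$ with the following property. For every $H\ge1$ and every $\eta\le n^{-CH}$, with probability at least $1-2/n$, both $\theta=\theta_T$ and $\theta=\bar\theta_T$ satisfy:*

- *(a) $\delta_1(\theta)\ge c\sqrt{k/n}$ at all times $t\in[t_0,Ht_0]$.*
- *(b) If $k\ge C\sqrt n$, then $\mathcal E(\theta)$ and $R(\theta)-\hat R(\theta)$ are at least $c\sqrt{k/n}$ at all times $t\in[t_0,Ht_0]$.*
- *(c) $\mathcal E(\theta)\ge c/t_0$ at all times $t\le t_0$.*

Three choices of $k$ are informative.

- Given $t\in[\log^4n,\sqrt n]$, taking $k\asymp t^2/\log^2n$ gives a gap of at least $ct/(\sqrt n\log n)$ at time $t$.
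- Taking $k=n$ gives constant excess risk at a time of order $\sqrt n\log n$. The corresponding penalty gives $O(\log n/\sqrt n)$.
- Taking $k=\lceil C\sqrt n\rceil$ gives $\mathcal E\ge cn^{-1/4}/\log n$ along the entire run. No stopping rule avoids this, even one with unlimited validation data.

**Construction.** The proof (Appendix A.2) combines four components. All but two of the groups have linear losses, apart from a term shared by every group.

1. *Seed.* Early in training, the model moves a distance of about $n^{-10}/m$ along a codeword $u$ that encodes $k$ bits of group 1's training set.
2. *Resonance.* Half of the linear groups disagree about one coordinate of the model, so their weights oscillate. Since the weights sum to one, this periodically changes the total weight of the other half. Those groups act as springs in all the codeword directions. A spring whose stiffness is modulated at the right frequency is unstable, so the seed grows exponentially.
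3. *Ratchet.* A shared convex term turns the growing oscillation into a permanent displacement along $u$.
4. *Decoder.* This displacement raises the test loss of group 1 while its training loss stays low.

**Remark.** Suppose that $\eta_q=\rho\eta$ with $\rho\ge1$. The algorithm on the loss $\rho^{-1/2}\ell(\sqrt\rho\,\theta;z)$ over $\Theta/\sqrt\rho$ is a rescaled copy of the algorithm on $\ell$ with both steps equal to $\sqrt\rho\,\eta$. All times, gaps and excess risks are divided by $\sqrt\rho$. The ratio $\rho\asymp\log m$ suggested by mirror descent (Nemirovski et al., 2009) therefore changes only logarithmic factors.

### 3.3 No reweighting scheme overfits faster

Call a *run* any finite sequence of projected subgradient steps from $\theta_0$, each on one training example, with step sizes $\alpha_i\in[0,\eta]$ and $\eta\le1$. The examples and step sizes may depend arbitrarily on the data.

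**Proposition 3.** *With probability at least $1-1/N$, the endpoint $\theta$ of every run satisfies, with $A=\sum_i\alpha_i$,*
$$\max_g|\delta_g(\theta)|\le C\,\frac{(1+A)\log^{3/2}N}{\sqrt n}+C\sqrt{\eta A}.$$
*The online algorithm has $\mathbb EA\le e^\eta t$. If $\eta\le1/(mn)$ and $t\asymp n^{1/4}$, it satisfies $\mathbb E\,\mathcal E(\bar\theta_T)\le Cn^{-1/4}\log^{3/2}N$.*

The proof is in Appendix A.3. It shows that both rates in Section 3.2 are tight up to logarithms.

## 4 Related work

**Guarantees for group DRO.** Stochastic approximation bounds control the test loss when every step uses a fresh example (Nemirovski et al., 2009; Sagawa et al., 2020; Soma et al., 2022; Zhang et al., 2023). When examples are reused, they control only the training loss, so they are consistent with Proposition 2.

For a fixed training set, Zhou & Bassily (2024) use stability to analyze a sequence of regularized minimax problems. Shen et al. (2026) penalize the weights with strength $\lambda'$ as well as the model. Their bound contains $\lambda+\lambda'+1/(\lambda\lambda'n)$, which is at best of order $n^{-1/3}$. Proposition 1 gives $\sqrt{\log m/n}$ from a single problem with unpenalized weights. Farnia & Ozdaglar (2021) and Ozdaglar et al. (2022) study the stability of general minimax learners.

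**Overfitting with convex losses.** Our decoder adapts the construction of Feldman (2016). Steering an algorithm toward a codeword determined by the sample is an idea from lower bounds for gradient descent and ERM (Amir et al., 2021; Schliserman et al., 2025; Burla & Livni, 2026). Gradient descent obeys the $O(t/n)$ bound once its steps are small enough, whereas our lower bound persists as $\eta\to0$.

**Unstable learning dynamics.** Exponential sensitivity to perturbations is known for learning in zero-sum games (Sato et al., 2002; Cheung & Piliouras, 2019), accelerated gradient descent (Attia & Koren, 2021), and mirror descent (Vansover-Hager et al., 2026). Sensitivity alone does not imply a generalization gap. To our knowledge, Proposition 2 is the first result showing that the group-weight update causes one.

**Proof techniques.** We use on-average model stability (Lei & Ying, 2020) and a covariance calculation in the style of Feldman & Vondrák (2018) and Bousquet et al. (2020). The energy function in Appendix A.2 is standard for zero-sum dynamics (Mertikopoulos et al., 2018), and parametric resonance is classical (Magnus & Winkler, 1966). Proposition 3 combines Maurey's sampling argument, sample compression (Littlestone & Warmuth, 1986), and chaining.

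## 5 Discussion

For group DRO, the effect of early stopping depends on how the weights are updated. With exactly recomputed weights it has the same guarantee as an ℓ₂ penalty. With exponentiated-gradient weights it can raise the number of examples per group needed for excess risk $\varepsilon$ from about $\varepsilon^{-2}$ to about $\varepsilon^{-4}$.

Our lower bound is a worst-case statement about many passes with small steps, and the $n^{-1/4}$ rate uses about $\sqrt n$ groups. It does not show that resonance occurs on existing benchmarks. The rates for a constant number of groups, and for $\eta_q\ll\eta$, remain open.

## A Proofs

### A.1 Proof of Proposition 1

Let $S^{g,i}$ be the training set $S$ with example $i$ of group $g$ replaced by an independent copy. Let $a=\sqrt{\log(2|G|)/(2n_G)}$.

**Lemma 1.** *For any estimator $\theta(S)$, put $\sigma_g^2=\frac1{n_g}\sum_i\mathbb E|\theta(S)-\theta(S^{g,i})|^2$. Then*
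$$\mathbb E\max_{g\in G}|\delta_g(\theta(S))|\le a+5\Big(\sum_{g\in G}\sigma_g^2\Big)^{1/2}.$$

*Proof.* Fix $g$ and condition on the other groups. Write $z_i$ for the examples of group $g$, $z_i'$ for their copies, and $S^i=S^{g,i}$. Let $d_i^2=\mathbb E|\theta(S)-\theta(S^i)|^2$ and $\sigma^2=\frac1{n_g}\sum_id_i^2$. Define
$$f(z)=\mathbb E_S\,\ell(\theta(S);z),\qquad F(S,z)=\ell(\theta(S);z)-f(z)-R_g(\theta(S))+\mathbb E_{P_g}f .$$
Then
$$\delta_g=\frac1{n_g}\sum_i\big(\mathbb E_{P_g}f-f(z_i)\big)-\frac1{n_g}\sum_iF(S,z_i).\tag{2}$$
The first term is sub-Gaussian with variance proxy $1/(4n_g)$. We show that the second has $L^2$ norm at most $5\sigma$.

Note that $|F(S,z)-F(S',z)|\le2|\theta(S)-\theta(S')|$. Let $F_i=\mathbb E_{z_i'}F(S^i,z_i)$, and let $\mathbb E_l$ integrate out $z_l$. For $l\neq i$,
$$\|F(S,z_i)-F_i\|_2\le2d_i,\qquad \mathbb E_iF_i=0,\qquad\|F_i-\mathbb E_lF_i\|_2\le2d_l .$$
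It follows that
$$\mathbb EF_iF_l=\mathbb E(F_i-\mathbb E_lF_i)(F_l-\mathbb E_iF_l)\le4d_id_l .$$
By Jensen's inequality and the Efron–Stein inequality,
$$\mathbb EF_i^2\le\mathbb E_z\mathrm{Var}_S\,\ell(\theta(S);z)\le n_g\sigma^2/2 .$$
The second term of (2) therefore has norm at most $2\sigma+\sqrt{4.5}\,\sigma\le5\sigma$.

Now remove the conditioning. The expected maximum over $G$ of the absolute first terms is at most $a$. That of the second terms is at most the square root of the sum of their second moments. ∎

Let $\hat L=(\hat R_g+c_g)_{g\le m}$. By the minimax theorem, $\theta_j$ also minimizes $q\cdot\hat L(\theta)+\frac J{2t}|\theta-\theta_{j-1}|^2$ for some probability vector $q$ supported on the largest entries of $\hat L(\theta_j)$. Take the $q$ of least norm. First-order optimality gives
$$\tfrac Jt\langle\theta_j-\theta_{j-1},\theta_j-\theta\rangle\le q\cdot\hat L(\theta)-q\cdot\hat L(\theta_j)\qquad\text{for all }\theta\in\Theta.\tag{3}$$

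Use primes for the same objects computed from $S^{g,i}$, and let $D_j=\theta_j-\theta_j'$. Add (3) at $\theta=\theta_j'$ to its primed version at $\theta=\theta_j$. Since $q\cdot\hat L(\theta_j)\ge q'\cdot\hat L(\theta_j)$ and $q'\cdot\hat L'(\theta_j')\ge q\cdot\hat L'(\theta_j')$, we obtain
$$\tfrac J{2t}\big(|D_j|^2-|D_{j-1}|^2\big)\le q\cdot(\hat L-\hat L')(\theta_j')+q'\cdot(\hat L'-\hat L)(\theta_j).$$
Exchanging $z_i$ and $z_i'$ shows that the two terms on the right have the same expectation. This expectation is
$$\frac1{n_g}\mathbb E\,q_g\big(\ell(\theta_j';z_i)-\ell(\theta_j';z_i')\big)\le\frac1{n_g}\mathbb E\,q_g\big(\ell(\theta_j;z_i)-R_g(\theta_j)+2|D_j|\big),$$
because $z_i'$ is independent of $(q,\theta_j)$.

Let $B_j^2=\sum_{g\in G}\sigma_g^2$ for the estimator $\theta_j$. Average over $i$ and sum over $g\in G$. Using $\sum_g q_g=1$, Cauchy–Schwarz and Lemma 1,
$$B_j^2-B_{j-1}^2\le\frac{4t}{Jn_G}\Big(\mathbb E\max_{g\in G}|\delta_g(\theta_j)|+2B_j\Big)\le\frac{4t}{Jn_G}(a+7B_j).$$
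Thus $B=\max_jB_j$ satisfies $B^2\le4t(a+7B)/n_G$, so $B\le\max\{a,32t/n_G\}$. Lemma 1 gives the first claim.

If $c_g=0$, then $\hat R(\theta_j)$ is nonincreasing in $j$. Summing (3) at a minimizer $\theta^*$ of $R$ gives $\hat R(\theta_J)\le\hat R(\theta^*)+1/(2t)$. Since $\mathbb E\hat R(\theta^*)\le R(\theta^*)+C\sqrt{\log m/n}$, the second claim follows. ∎

### A.2 Proof of Proposition 2

We construct losses whose values and subgradients are bounded by an absolute constant. This suffices. Adding a constant to the shared term $\Psi$ below does not affect the proof, and multiplying all losses by a constant only rescales $\eta$, $t$ and the conclusions.

#### Step 1: The problem

Let $K=6k$, $\omega=K^{-1/2}$ and $\gamma=\frac18\sqrt{k/n}$.

A Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}\le2^{-k}$ of $\{0,1\}^K$. We can therefore greedily choose $2^k$ words at pairwise distance at least $K/4$. Writing each bit as $01$ or $10$ gives sets $A_s\subset[2K]$ of size $K$, indexed by $s\in\{\pm1\}^k$. Put $u_s=\omega\mathbf 1_{A_s}$ and $\bar u=\omega\mathbf 1$. Then
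$$|u_s|=\langle\bar u,u_s\rangle=1,\qquad\langle u_s,u_{s'}\rangle\le\tfrac34\quad(s\ne s').$$

The model is $\theta=(\vartheta,\zeta)$, where $\vartheta=(p,v,b,x)\in\mathbb R\times\mathbb R^{2K}\times\mathbb R^{2K}\times\mathbb R^k$ and $\zeta\in\mathbb R$. Let $\Theta=\{|\vartheta|\le\frac12,\ |\zeta|\le\frac14\}$. Initially $p=\frac14$, $\zeta=\frac18$, and all other coordinates are zero.

The loss of group $g$ is $\Psi+f_g$, with shared term
$$\Psi(\theta)=\frac13\sum_j(v_j-b_j)_+^3+\frac{\zeta^2}{2t_0},\qquad t_0=\frac{C_0\log n}{\omega}.$$
The absolute constants $\alpha\in(\sqrt2,2)$ and $C_0$ are chosen in Steps 4 and 5.

*Linear groups.* There are $2K$ groups with $f_g=\omega p$ and $2K$ with $f_g=-\omega p$. For each $j\le2K$, there is one group with $f_g=\alpha v_j$ and one with $f_g=-\alpha v_j$.

*Group 1.* This is the only group whose loss depends on the example. Examples $(j,\sigma)$ are uniform on $[k]\times\{\pm1\}$, and
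$$f_1(\theta;j,\sigma)=h\Big(\max_{s:\,s_j\ne\sigma}\langle u_s-\tfrac34\bar u,b\rangle\Big)-\tfrac14(\tfrac12-\gamma)\langle\bar u,b\rangle-\sigma x_j-\frac1{2n}\sum_lx_l-\omega .$$
Here $h(0)=0$ and $h'(r)=\min\{1,(r-\omega)_+/\omega\}$. Thus $h$ is convex and nondecreasing, vanishes on $(-\infty,\omega]$, and satisfies $r-2\omega\le h(r)\le r_+$. In particular, $f_1$ is convex.

*Group 2.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\phi_s(x)=\prod_j\chi(n^3s_jx_j)$ and
$$f_2(\theta)=-1+n^{-10}\Big[\frac{n^8}2\big(|x|^2+|v|^2\big)-\sum_s\phi_s(x)\langle u_s,v\rangle\Big].$$
The $\phi_s$ have disjoint supports. On $\Theta$, the sum therefore has second partial derivatives $O(n^6)$ and Hessian norm $O(n^7)$. For large $n$, $f_2$ is convex on $\Theta$, with $f_2\le-\frac12$ and $|\nabla f_2|\le n^{-2}$.

#### Step 2: The training set

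Let $D_j=\sum_i\sigma_i\mathbf 1[j_i=j]$, summed over the examples of group 1. Let $r_j=(D_j+\frac12)/n$, so that $|r_j|\ge1/(2n)$. From now on, $s=\operatorname{sign}(r)$, $u=u_s$ and $\phi=\phi_s$.

The fraction of examples with $\sigma_i\ne s_{j_i}$ is $\nu=\frac12-\frac1{2n}\sum_j|D_j|$. We have $\mathbb ED_j^2=n/k$ and $\mathbb ED_j^4\le4(n/k)^2$, so Hölder's inequality gives $\mathbb E|D_j|\ge\frac12\sqrt{n/k}$. By McDiarmid's inequality, $\nu\le\frac12-\gamma$ with probability at least $1-e^{-k/32}\ge1-1/n$. Fix such a training set.

Let $\mathcal W$ be the convex set of points in $\Theta$ of the form
$$v=au,\qquad b=\beta u+\tilde\beta(\bar u-u),\qquad\beta\ge0,\quad0\le\tilde\beta\le\omega,\quad s_jx_j\ge0\ \text{ for all }j .$$
On $\mathcal W$, every $s'\ne s$ has $\langle u_{s'}-\frac34\bar u,b\rangle\le\omega/4$. Writing $\hat f_g$ for the training average of $f_g$, it follows that in a neighborhood of $\mathcal W$,
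$$\hat f_1=\nu\,h(\langle u-\tfrac34\bar u,b\rangle)-\tfrac14(\tfrac12-\gamma)\langle\bar u,b\rangle-\langle r,x\rangle-\omega .\tag{4}$$
In such a neighborhood, only the term $\phi(x)\langle u,v\rangle$ survives in the sum defining $f_2$.

The population mean of $f_1$ is (4) with $\nu$ replaced by $\frac12$ and $r$ by $\mathbf 1/(2n)$. On $\mathcal W$, the argument of $h$ is $(\beta-3\tilde\beta)/4$, and $\langle\bar u,b\rangle=\beta+\tilde\beta$. Hence, on $\mathcal W$,
$$\hat f_1\le-\omega,\qquad\max_g\hat f_g\le\omega,\qquad\mathbb Ef_1\ge\frac{\gamma\beta}4-4\omega,\qquad\delta_1\ge\gamma\Big(\frac\beta4-3\omega\Big).\tag{5}$$
It remains to show that the algorithm drives $\beta$ up to a constant.

#### Step 3: The small-step flow

Consider the flow
$$\dot\theta=-\nabla\Psi-\sum_gq_g\nabla\hat f_g,\qquad\dot L_g=\hat f_g,\qquad q_g\propto e^{L_g},\qquad L(0)=0.\tag{6}$$
We construct a solution that stays in $\mathcal W$. The last coordinate is $\zeta=\frac18e^{-t/t_0}$, and it does not interact with the others.

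Let $L_g=\pm Y$ for the groups $\pm\omega p$. For the groups $\pm\alpha v_j$, let $L_g=\pm y$ if $j\in A_s$, and $L_g=0$ otherwise. The sum of $e^{L_g}$ over the linear groups is then $2KZ$, where
$$Z=2\cosh Y+\cosh y+1\ge4 .$$
Put $\pi=1-q_1-q_2$. With the formulas of Step 2, (6) reduces to $\dot L_1=\hat f_1$, $\dot L_2=f_2$, and
$$
\begin{aligned}
\dot Y&=\omega p,&\dot p&=-2\omega\pi\sinh Y/Z,\\
\dot y&=\omega\alpha a,&\dot a&=-\omega\alpha\pi\sinh y/Z-\omega(a-\beta)_+^2+q_2n^{-10}(\phi(x)-n^8a),\\
\dot{\tilde\beta}&=\tfrac{q_1}4(\tfrac12-\gamma+3\nu h'),\quad&\dot\beta&=\omega(a-\beta)_+^2+\tfrac{q_1}4(\tfrac12-\gamma-\nu h'),\\
\dot x&=q_1r-q_2\nabla_xf_2 .
\end{aligned}\tag{7}
$$
This system is locally Lipschitz, so it has a unique local solution. We check its properties up to the first exit from $\Theta$.

Since $\nu\le\frac12-\gamma$, both $\beta$ and $\tilde\beta$ are nondecreasing. When $x_j=0$, we have $s_j\dot x_j=q_1|r_j|>0$, so $s_jx_j\ge0$ is preserved. These facts make (4) at most $-\omega$. Therefore
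$$q_1\le\frac{e^{-\omega t}}{8K},\qquad q_2\le\frac{e^{-t/2}}{8K},\qquad\tilde\beta\le\int q_1\,dt\le\frac\omega8 .\tag{8}$$
The solution thus lies in $\mathcal W$ and solves (6).

By convexity,
$$\frac d{dt}\Big[\tfrac12|\vartheta|^2+\log\sum_ge^{L_g}\Big]=-\langle\nabla_\vartheta\Psi,\vartheta\rangle+\sum_gq_g\big(\hat f_g-\langle\nabla_\vartheta\hat f_g,\vartheta\rangle\big)\le\sum_gq_g\hat f_g(0)\le0 .$$
It follows that $\frac12|\vartheta|^2+\log(Z/4)\le\frac1{32}+\frac1{4K}$. So $|\vartheta|\le\frac13$ and $Z\le5$. The solution never leaves $\Theta$, exists for all time, and satisfies
$$q_g(t)\le C/m\qquad\text{for all }g\text{ and }t.\tag{9}$$

Next we estimate the forcing term $q_2n^{-10}\phi(x)$. For $t\le2$, all $L_g$ are $O(1)$, so $q_1,q_2\ge c/m$. For $t\ge1$, this and (8) give
$$s_jx_j\ge\frac c{nm}-\frac C{n^2m}\ge n^{-3},$$
and hence $\phi(x)=1$.

Change time to $\tau=\omega t$, and let $\varphi(\tau)=q_2n^{-10}\phi(x)/\omega\ge0$. The preceding bounds give
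$$\epsilon:=\int_0^\infty\varphi\,d\tau\asymp\frac{n^{-10}}m,\qquad\int_0^\infty\tau\varphi\,d\tau\le C\omega\epsilon .\tag{10}$$
Let $\xi=(y,a)$ and $w(Y)=1/(2\cosh Y+2)=\frac14\operatorname{sech}^2(Y/2)$. We have $1-\pi=O(\omega^2)$ and $(a-\beta)_+\le|a|$. With primes for $d/d\tau$, (7) gives
$$
\begin{aligned}
Y'&=p,&p'&=-\tanh(Y/2)+O(|\xi|^2+\omega^2),\\
y'&=\alpha a,\quad&a'&=-\alpha w(Y)y+\varphi+O(|\xi|^2+\omega^2|\xi|),\qquad\beta'\ge(a-\beta)_+^2 .
\end{aligned}\tag{11}
$$

#### Step 4: Resonance

Let $Y_0$ solve $Y_0''=-\tanh(Y_0/2)$ with $Y_0(0)=0$ and $Y_0'(0)=\frac14$. The potential $2\log\cosh(Y/2)$ is even, strictly convex and coercive. So $Y_0$ has period $4Q$, where $Q$ is the first zero of $Y_0'$. The function $w_0=w(Y_0)$ has period $2Q$ and is symmetric about $Q$. Consider Hill's equation
$$y''+\Lambda w_0(\tau)y=0,\tag{12}$$
and let $M_\Lambda$ be the matrix that advances $(y,y')$ from time $0$ to time $2Q$.

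**Lemma 2.** *The powers of $M_2$ grow at most linearly. There are $\alpha\in(\sqrt2,2)$ and $\mu>0$ such that $M_{\alpha^2}$ has eigenvalues $-e^{\pm2Q\mu}$ and $(0,1)$ is not one of its eigenvectors.*

*Proof.* Let $\psi_1,\psi_2$ solve (12) with initial data $(1,0)$ and $(0,1)$. Their Wronskian is $1$. Reflecting about $Q$ gives
$$M_\Lambda=\begin{pmatrix}\psi_2'&\psi_2\\\psi_1'&\psi_1\end{pmatrix}\begin{pmatrix}\psi_1&\psi_2\\\psi_1'&\psi_2'\end{pmatrix}=\begin{pmatrix}2\psi_1\psi_2'-1&2\psi_2\psi_2'\\2\psi_1\psi_1'&2\psi_1\psi_2'-1\end{pmatrix},$$
with all entries evaluated at $Q$.

At $\Lambda=2$, (12) is the linearization of the equation for $Y_0$, so $\psi_1=4Y_0'$. Then $\psi_1(Q)=0$ and $\psi_1'(Q)<0$. The matrix $M_2$ is triangular with diagonal entries $-1$, which proves the first claim.

Still at $\Lambda=2$, we have $(\psi_2/\psi_1)'=\psi_1^{-2}$ on $[0,Q)$ and $\psi_2(Q)=-1/\psi_1'(Q)$. So $\psi_2>0$ on $(0,Q]$. On this interval,
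$$(\psi_2'Y_0-\psi_2Y_0')'=\psi_2\Big(\tanh\frac{Y_0}2-\frac{Y_0}2\operatorname{sech}^2\frac{Y_0}2\Big)>0,$$
and integrating shows that $\psi_2'(Q)>0$. Differentiating (12) in $\Lambda$ and integrating against $\psi_1$ gives
$$\partial_\Lambda\psi_1(Q)=\frac1{\psi_1'(Q)}\int_0^Qw_0\psi_1^2\,d\tau<0 .$$

For $\Lambda$ slightly above $2$, we therefore have $\psi_1(Q)<0$, $\psi_2(Q)>0$ and $\psi_2'(Q)>0$. Then $M_\Lambda$ has determinant $1$, trace less than $-2$, and a nonzero upper right entry. ∎

#### Step 5: Amplification

By Lemma 2, the linear system $y'=\alpha a$, $a'=-\alpha w_0y$ has two independent solutions $e^{\pm\mu\tau}\xi_\pm(\tau)$, where $\xi_\pm$ are smooth and $\xi_\pm(\tau+2Q)=-\xi_\pm(\tau)$. Write $(0,1)=l_+(\tau)\xi_+(\tau)+l_-(\tau)\xi_-(\tau)$. The $l_\pm$ are smooth and periodic. The lemma gives $l_+(0)\ne0$, and we scale $\xi_+$ so that $l_+(0)=1$.

The response of this linear system to the forcing $\varphi$ is
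$$\xi_{\rm lin}(\tau)=\sum_\pm\xi_\pm(\tau)\int_0^\tau e^{\pm\mu(\tau-\tau_1)}l_\pm(\tau_1)\varphi(\tau_1)\,d\tau_1 .$$
Let $E(\tau)=\epsilon e^{\mu\tau}$. We have $|e^{-\mu\tau_1}l_+(\tau_1)-1|\le C\tau_1$. Together with (10), this gives an absolute constant $C_1$ with $|\xi_{\rm lin}|\le C_1E$, and
$$\xi_{\rm lin}(\tau)=E(\tau)\big(\xi_+(\tau)+O(\omega+e^{-\mu\tau})\big)\qquad(\tau\ge1).\tag{13}$$

For a small absolute constant $\kappa$, define $\tau_*$ by $E(\tau_*)=\kappa$. By (10), $\tau_*\asymp\log n$. Let $X=(Y,p)$ and $X_0=(Y_0,Y_0')$. We claim that on $[0,\tau_*]$,
$$|\xi|\le2C_1E,\qquad|X-X_0|\le E+\omega .\tag{14}$$
Both inequalities are strict at $0$. Suppose that they hold up to time $\tau$. Apply variation of constants to (11), using the linear growth in Lemma 2 for $X-X_0$. This gives
$$
\begin{aligned}
|X-X_0|(\tau)&\le C\int_0^\tau(1+\tau-\tau_1)(E^2+\omega^2)\,d\tau_1\le C\big(\kappa E(\tau)+\omega^2\log^2n\big),\\
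|\xi-\xi_{\rm lin}|(\tau)&\le C\int_0^\tau e^{\mu(\tau-\tau_1)}(E+\omega)E\,d\tau_1\le C(\kappa+\omega\log n)E(\tau),
\end{aligned}\tag{15}
$$
with $C$ independent of $\kappa$. Since $k\ge\log^5n$, we have $\omega\log^2n\to0$. For small $\kappa$ and large $n$, (15) makes both inequalities in (14) strict. The claim follows by continuity.

The second coordinate of $\xi_+$ is not identically zero. Otherwise the first coordinate of $e^{\mu\tau}\xi_+$ would be constant, and antiperiodicity would force $\xi_+=0$. The second coordinate also changes sign under a shift by $2Q$. So for some $c_1>0$, it exceeds $2c_1$ on a subset of measure at least $c_1$ of every interval of length $4Q$.

Take the interval $[\tau_*-4Q,\tau_*]$. For $\kappa$ small enough, (13) and (15) show that on this subset,
$$a\ge c_1\kappa e^{-4Q\mu}=:2a_0 .$$
Since $\beta'\ge(a-\beta)_+^2$, we obtain
$$\beta(\tau)\ge\beta_0:=\min\{a_0,c_1a_0^2\}\qquad\text{for all }\tau\ge\tau_*.$$
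The constant $\beta_0$ is absolute. Choose $C_0$ so that $\omega t_0\ge2\tau_*$.

#### Step 6: The conclusions for the flow

For $t\ge t_0$, both $\theta(t)$ and its average over $[0,t]$ lie in $\mathcal W$ and have $\beta\ge\beta_0/2$. Then (5) gives (a).

Since $R(0)=0$ and $\Psi\ge0$, (5) also shows that $\mathcal E$ and $R-\hat R$ are at least $\gamma\beta_0/8-5\omega$. This gives (b) when $k\ge C\sqrt n$.

Finally, setting $\zeta$ to zero lowers the loss of every group by $\zeta^2/(2t_0)$, so $\mathcal E\ge\zeta^2/(2t_0)$. For $t\le t_0$, both $\zeta$ and its time average are at least $1/(8e)$. This gives (c).

#### Step 7: From the flow to the algorithm

Let $\eta'=\eta/m$, and let $(g_i,z_i)$ be the draw at step $i$. Define $L^0=0$ and
$$L^{i+1}=L^i+\eta\,\ell(\theta_i;z_i)\mathbf 1_{\{g_i\}}-\eta'\Psi(\theta_i)\mathbf 1 .$$
The algorithm's weights satisfy $q_g^i\propto e^{L^i_g}$. Let $(\theta,L,q)$ denote the flow at time $i\eta'$, and put
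$$V_i=|\theta_i-\theta|^2+|L^i-L|^2/m .$$

In the norm defining $V_i$, all increments are $O(\eta)$. The conditional mean of the increment of $L^i$ is $\eta'\hat f(\theta_i)$. Since $q_g^{i+1}=q_g^i(1+O(\eta))$, the conditional mean of the unprojected increment of $\theta_i$ is $-\eta'\sum_gq_g^i\nabla\hat R_g(\theta_i)+O(\eta^2)$. The velocity of the flow is $O(1/\omega)$-Lipschitz in time, so its one-step Euler error is $O(\eta^2)$. Projection cannot increase the distance to the flow.

While $V_i\le n^{-4}$, expanding the square and using monotonicity of each subgradient map $\nabla\hat R_g$ therefore gives
$$\mathbb E[V_{i+1}\mid\text{past}]\le V_i+2\eta'\Big[-\sum_g(q_g^i-q_g)\langle\nabla\hat f_g(\theta),\theta_i-\theta\rangle+\frac{\langle L^i-L,\hat f(\theta_i)-\hat f(\theta)\rangle}m\Big]+C\eta^2 .$$
The shared term $\Psi$ drops out because $\sum_g(q_g^i-q_g)=0$.

The map $\hat f:\Theta\to\mathbb R^m$ is $O(1)$-Lipschitz in the Euclidean norm. Indeed, the squares of its linear coordinates sum to $4p^2+2\alpha^2|v|^2$, and it has only two other coordinates. Moreover $|L^i-L|\le1$, so by (9) the softmax Jacobian has norm $O(1/m)$ on the segment from $L$ to $L^i$. Thus $|q^i-q|\le C|L^i-L|/m$, and the bracket is at most
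$$\frac Cm|\theta_i-\theta|\,|L^i-L|\le\frac C{\sqrt m}V_i .$$

Stop the process when $V_i$ first exceeds $n^{-4}$. At training time $t\le Ht_0$, the stopped process has expectation at most
$$C\eta\,mt\,e^{Ct/\sqrt m}\le\eta\,n^{C_2H}$$
for an absolute constant $C_2$. If $\eta\le n^{-(C_2+5)H}$, Markov's inequality shows that the process is stopped by time $Ht_0$ with probability at most $1/n$.

Otherwise, all iterates and their averages are within $O(n^{-2})$ of the flow and its time averages. The quantities in Step 6 are Lipschitz in $\theta$, and their lower bounds are much larger than $n^{-2}$. So (a)–(c) hold for the algorithm. ∎

### A.3 Proof of Proposition 3

**Compressing a run.** Let $\mathcal H=\{2^{-j}:0\le j\le\log_2n\}$. A *regular run* is a sequence of projected subgradient steps from $\theta_0$ that uses a single step size from $\mathcal H$.

Given any run and any $h\in\mathcal H$ with $h\ge\eta$, keep step $i$ independently with probability $\alpha_i/h$, and give each kept step size $h$. Let $D_i$ be the difference between the two trajectories. Subgradients are monotone and projection is nonexpansive, so
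$$\mathbb E|D_{i+1}|^2\le\mathbb E|D_i|^2+4\alpha_ih .$$
By Markov's inequality, some regular run with at most $3A/h$ steps has an endpoint $\theta^h$ with
$$|\theta^h-\theta|^2\le12hA.\tag{16}$$

**Comparing regular runs.** We claim that with probability at least $1-1/N$, every group satisfies $|\delta_g(\theta_0)|\le C\sqrt{\log N/n}$ and
$$|\delta_g(\theta')-\delta_g(\theta'')|\le C|\theta'-\theta''|\sqrt{l\log N/n}\tag{17}$$
for all pairs of regular runs with $l$ steps in total and endpoints $\theta',\theta''$.

The bound at $\theta_0$ follows from Hoeffding's inequality, and (17) is trivial if $l=0$ or $l>n$. Otherwise, fix the step sizes and example indices of both runs. There are at most $N^{Cl}$ choices. Condition on the examples used, which determines $\theta'$ and $\theta''$. These examples contribute at most $2|\theta'-\theta''|\,l/n$ to the left side. The remaining examples are independent, and their loss differences are bounded by $|\theta'-\theta''|$. Hoeffding's inequality and a union bound over the choices, $g$ and $l$ prove the claim.

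**Chaining.** Link $\theta_0,\theta^1,\theta^{1/2},\dots,\theta^{h_*},\theta$, where $h_*\le2\max\{\eta,1/n\}$ is the smallest element of $\mathcal H$ that is at least $\eta$. By (16) and (17):

- The first link changes $\delta_g$ by at most $C\sqrt{A\log N/n}$.
- Each of the $O(\log n)$ middle links changes it by at most $C\sqrt{hA}\sqrt{A\log N/(hn)}=CA\sqrt{\log N/n}$.
- The last link changes it by at most $2\sqrt{12h_*A}$.

Summing proves the first claim.

**The online algorithm.** Let $\ell_i=\ell(\theta_i;z_i)$ and $w_i=q^{i+1}_{g_i}\le e^\eta q^i_{g_i}$. The step sizes are $\alpha_i=\eta w_i$, so $\mathbb EA\le e^\eta t$.

Let $\theta^*$ minimize $R$. Convexity of log-sum-exp, followed by the usual projected subgradient inequality, gives
$$\max_g\sum_{i<T}\mathbf 1[g_i=g]\,\ell_i\le\frac{\log m}\eta+\sum_{i<T}w_i\ell_i\le\frac{\log m+\frac12}\eta+\sum_{i<T}w_i\Big(\ell(\theta^*;z_i)+\frac\eta2\Big).$$
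For each $g$, the martingale $\sum_i\big(\hat R_g(\theta_i)/m-\mathbf 1[g_i=g]\ell_i\big)$ has second moment at most $T/m$. The expected maximum of these $m$ martingales is thus at most $\sqrt T$. Taking expectations and multiplying by $m/T$,
$$\mathbb E\max_g\frac1T\sum_{i<T}\hat R_g(\theta_i)\le\mathbb E\hat R(\theta^*)+\frac{\log m+\frac12}t+C\eta+\sqrt{\frac{m\eta}t}.$$
By convexity,
$$R_g(\bar\theta_T)\le\frac1T\sum_{i<T}\hat R_g(\theta_i)+\max_{i<T}|\delta_g(\theta_i)| .$$
Apply the first claim to all prefixes of the run, and use $\mathbb E\hat R(\theta^*)\le R(\theta^*)+C\sqrt{\log m/n}$. With $t\asymp n^{1/4}$ and $\eta\le1/(mn)$, every error term is $O(n^{-1/4}\log^{3/2}N)$. ∎
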